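# Weight Set Decomposition for Multiobjective Network Flows with Quasi-Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum cost flow problems with $n$ nodes, $m$ arcs, $p$ objectives and arbitrary finite integer capacities. Although their weight set decomposition can have exponentially many components, we prove that each component has only $(n+m)^{O(p\log n)}$ faces. We derive an algorithm that lists all nondominated extreme points in polynomial space, with delay $(n+m)^{O(p\log n)}$ times a polynomial in the input length. Under the strong exponential time hypothesis we prove two lower bounds for every fixed $p\ge4$. First, the delay is optimal up to the constant in the exponent, already for assignment problems. Second, the $F$ facets of the primal outcome set of a flow problem cannot be listed in time $F^{(1-\varepsilon)\lfloor p/2\rfloor}$ times a quasi-polynomial, for any $\varepsilon>0$.

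**Keywords:** Multiobjective optimization, network flows, weight set decomposition, geometric duality, output-sensitive complexity.

**MSC Classification:** 90C29, 90C35, 68Q25.

## 1 Introduction

Benson (1998) solves a multiple objective linear programme by approximating its outcome set $\mathcal P$ from outside. Ehrgott, Löhne and Shao (2007) apply this idea to the dual outcome set $\mathcal D$ of Heyde and Löhne (2008), and show that the upper facets of $\mathcal D$ give the weight set decomposition. They expect this to bring progress for multiobjective network flow problems. They also observe that the structure of a problem decides whether the primal or the dual side is preferable. This article determines what network structure contributes on each side.

Let $V$ and $F$ be the numbers of vertices and facets of $\mathcal P$. For flow problems $V$ can be exponential even if $p=2$ (Ruhe, 1988), so running times must be measured against the output. For two objectives the vertices can be listed with polynomial delay (Bökler et al., 2017). For fixed $p$, Bökler and Mutzel (2015) show that a version of the dual algorithm needs time $V^{\lfloor p/2\rfloor+O(1)}$ times a polynomial; see also Bökler (2018) and Csirmaz (2021). The exponent arises because every facet must be confirmed, and a polyhedron can have on the order of $V^{\lfloor p/2\rfloor}$ facets.

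For network flow problems we prove the following.

1. Every weight set component has quasi-polynomially many faces, whatever the capacities. Hence $F\le(n+m)^{O(p\log n)}V$ (Theorem 3.2).
2. The vertices can be listed with delay $(n+m)^{O(p\log n)}$ times a polynomial, in polynomial space (Theorem 4.3). The total time is thus linear in $V$, and the delay stays quasi-polynomial for polylogarithmically many objectives.
3. Under the strong exponential time hypothesis (SETH), the order $p\log n$ of the exponent is optimal for every fixed $p\ge4$. In particular, assignment problems with four objectives then admit no polynomial delay (Theorem 5.3).
4. Under SETH, for fixed $p\ge4$, listing the facets needs time essentially $F^{\lfloor p/2\rfloor}$, even if a quasi-polynomial factor is allowed (Theorem 6.2).

Thus, under SETH, the facets of $\mathcal D$ are much easier to list than those of $\mathcal P$ for network problems.

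Several tools are borrowed. The counting in Section 3 combines the doubling argument of Gusfield (1980) for parametric shortest paths with the counting of sign patterns round by round, as in Mulmuley (1999). We claim no novelty for that technique. Our point is that it controls each single component of a general flow problem, although it cannot bound their number. The algorithm uses reverse search (Avis and Fukuda, 1996). Related adjacency methods are those of Fukuda (2004) for Minkowski sums and Bachtler et al. (2026) for two objectives. Lemma 5.1 is a variant of the construction of Carstensen (1983), as developed by Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). Section 6 uses an exponential counter in the spirit of Zadeh (1973). Disser and Skutella (2019) attached NP-hard tests to such counters in their study of pivoting algorithms.

Section 2 fixes the notation. Section 3 bounds the components and Section 4 gives the algorithm. Sections 5 and 6 contain the lower bounds for vertices and for facets.

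## 2 Preliminaries

The vector of all ones is denoted by $e$, and logarithms have base 2. Let $A$ be the node-arc incidence matrix of a directed graph with $n\ge2$ nodes and $m\ge1$ arcs. Let $b\in\mathbb Z^n$, $u\in\mathbb Z^m$ and $P\in\mathbb Q^{p\times m}$. We consider

$$\text{(P)}\qquad \min\{Px:x\in\mathcal X\},\qquad \mathcal X:=\{x\in\mathbb R^m:Ax=b,\ 0\le x\le u\},$$

and assume $\mathcal X\neq\emptyset$. The input length is $L$, and $\operatorname{poly}(L)$ denotes a polynomial that does not depend on $p$.

The outcome set is $\mathcal P:=P(\mathcal X)+\mathbb R^p_{\ge}$. Its vertices are the nondominated extreme points. For $y\in\mathcal P$ let

$$\mathcal W(y):=\{\lambda\in\mathbb R^p_\ge:\lambda^Ty\le\lambda^Ty'\text{ for all }y'\in\mathcal P\}.$$

This is the normal cone of $\mathcal P$ at $y$. Its nonempty faces correspond to the faces of $\mathcal P$ containing $y$, and it has dimension $p$ exactly if $y$ is a vertex. Its dual cone is $\mathcal T(y):=\operatorname{cone}(\mathcal P-y)$.

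Let $\Lambda:=\{\lambda\ge0:e^T\lambda=1\}$. The sets $\Lambda(y):=\Lambda\cap\mathcal W(y)$, for the vertices $y$, are the *components* of the weight set decomposition. They are the projections of the upper facets of $\mathcal D$ (Ehrgott, Löhne and Shao, 2007, Proposition 6.1).

Let $P_a$ be the column of $P$ for arc $a$. The *residual network* of $x\in\mathcal X$ contains $a$ with cost vector $P_a$ if $x_a<u_a$, and the reverse of $a$ with cost vector $-P_a$ if $x_a>0$. The *vector* of a walk is the sum of its cost vectors. A flow is optimal exactly if its residual network has no negative cycle (Schrijver, 2003, Chapter 12). Hence

$$\mathcal W(Px)=\{\lambda\ge0:\lambda^Td\ge0\text{ for the vector }d\text{ of every residual cycle}\}.\tag{1}$$

The *delay* of a listing algorithm is the longest time before the first output, between two outputs, or after the last output.

SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $w$ such that satisfiability of formulas in conjunctive normal form, with $N$ variables and at most $w$ literals per clause, cannot be decided in time $O(2^{(1-\delta)N})$. All algorithms are deterministic.

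## 3 The Components of the Weight Set

**Lemma 3.1** *Any $Q$ linear forms on $\mathbb R^p$ take at most $(2Q+1)^p$ sign vectors in $\{-,0,+\}^Q$.*

**Proof.** Let $s(Q,p)$ be the maximum, so that $s(0,p)=s(Q,0)=1$. A further nonzero form splits a sign class only if its kernel meets the class, and then into at most three parts. Hence $s(Q,p)\le s(Q-1,p)+2s(Q-1,p-1)$. This gives $s(Q,p)\le\sum_{i\le p}2^i\binom Qi\le(2Q+1)^p$. $\square$

Set
$$h:=\lceil\log n\rceil,\qquad K:=(n+m)^{4p(h+2)}.$$

Fix $x\in\mathcal X$. For $\lambda\in\mathbb R^p$ we define vectors $M_r(i,j)$, for nodes $i,j$ and rounds $r=0,\dots,h$, by selecting from lists.

- In round $0$, the list for $(i,j)$ holds the cost vectors of the residual arcs from $i$ to $j$. It also holds the zero vector if $i=j$.
- In round $r\ge1$, it holds $M_{r-1}(i,k)+M_{r-1}(k,j)$ for all nodes $k$ for which both terms are defined.

The lists have a fixed order. In each round we test the sign of $\lambda^T(d-d')$ for every pair $d,d'$ in a common list. Then $M_r(i,j)$ is the first entry $d$ of its list that minimizes $\lambda^Td$. It is undefined if the list is empty. In a final round we test the signs of $\lambda_1,\dots,\lambda_p$ and of $\lambda^TM_h(i,i)$ for all $i$.

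By induction, $M_r(i,j)$ is the vector of a $\lambda$-cheapest residual walk from $i$ to $j$ with at most $2^r$ arcs. Since $2^h\ge n$, equation (1) gives

$$\lambda\in\mathcal W(Px)\iff\lambda\ge0\text{ and }\lambda^TM_h(i,i)\ge0\text{ for all }i.\tag{2}$$

A *cell* is a maximal set of weights for which all tests have the same results. The forms tested in a round depend only on the earlier results. A cell is therefore the solution set of a system of homogeneous linear equations and strict inequalities. In particular it is convex and relatively open, and all $M_r(i,j)$ are constant on it.

**Theorem 3.2** *There are at most $K$ cells. For every vertex $y$ of $\mathcal P$, the component $\Lambda(y)$ has at most $K$ faces. Moreover, $\mathcal P$ has at most $KV$ nonempty faces.*

**Proof.** Round $0$ tests at most $2(n+m)^2$ forms, and each of the rounds $1,\dots,h$ tests at most $n^2\binom n2$. By Lemma 3.1, each of these rounds has at most $(n+m)^{4p}$ outcomes once the earlier outcomes are fixed. The final round has at most $3^p(2n+1)^p\le(n+m)^{4p}$ outcomes. Hence there are at most $K$ cells.

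Choose $x$ with $Px=y$. By (2), $\mathcal W(y)$ is a union of cells. A relatively open convex subset of a convex set lies in the relative interior of a single face (Rockafellar, 1970, Theorem 18.2). Thus the relative interior of every nonempty face of $\mathcal W(y)$ contains a cell, and there are at most $K$ such faces.

This bounds the number of faces of $\Lambda(y)$ and the number of faces of $\mathcal P$ through $y$. Every nonempty face of $\mathcal P$ contains a vertex, which gives the last claim. $\square$

The proofs of Theorems 4.6 and 5.6 of Ehrgott, Löhne and Shao (2007) show that each iteration of their algorithms meets a new face. By geometric duality, both algorithms therefore stop after at most $KV$ iterations on (P), however degenerate their cuts are.

## 4 A Local Algorithm for the Dual Outcome Set

An outer approximation of $\mathcal D$ need not come from a network problem, so Theorem 3.2 does not bound its size. We therefore visit the facets of $\mathcal D$ one at a time.

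We use standard consequences of polynomial-time linear programming (Schrijver, 1986). For a polyhedron given by inequalities, we can compute basic solutions, lexicographic minima, the affine hull and a relative interior point. Fixed deterministic routines are used throughout.

Given $y\in\mathcal P$, we compute a vertex $x(y)$ of $\{x\in\mathcal X:Px=y\}$. If this set is empty, then $y$ is not a vertex. Otherwise, expressing (1) by node potentials writes $\mathcal W(y)$ as the projection of a polyhedron of polynomial size. So we can decide whether $y$ is a vertex and, if so, compute $w(y)\in\operatorname{int}\mathcal W(y)$. In that case $\{x\in\mathcal X:Px=y\}$ is a face of $\mathcal X$, so $x(y)$ is integral.

For a direction $d$ let $\operatorname{step}(y,d):=y+\alpha d$, where $\alpha:=\max\{\alpha':y+\alpha'd\in\mathcal P\}$, provided that the maximum is finite.

For a vertex $y$, list the cells of $x(y)$ and, for each cell, the $n$ vectors $M_h(i,i)$. This gives a sequence $d^1(y),d^2(y),\dots$ of length at most $nK$.

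**Proposition 4.1** *The sequence $d^j(y)$ can be generated in time $K\operatorname{poly}(L)$ and space $\operatorname{poly}(L)$. Every vertex adjacent to $y$ equals $\operatorname{step}(y,d^j(y))$ for some $j$.*

**Proof.** Traverse the tree of test results depth first. Discard a partial sequence of results if no $\lambda$ realizes it. This is a linear feasibility problem, since by homogeneity "$>0$" can be replaced by "$\ge1$". The tree has polynomial depth and its leaves are the cells, which proves the first claim.

Let $[y,y']$ be an edge, let $d:=y'-y$, and let $\lambda^0$ be a weight whose optimal face is this edge. The face is bounded, so $\lambda^0>0$. For small $\delta>0$ the weight $\lambda:=\lambda^0-\delta d$ is positive and satisfies $\lambda^Td<0$. By (2), its cell yields some $z=M_h(i,i)$ with $\lambda^Tz<0$.

The vectors of closed residual walks lie in $\mathcal T(y)$, on which $\lambda^0$ is nonnegative. Only finitely many such walks have at most $2^h$ arcs. So for $\delta$ small enough, $\lambda^Tz<0$ implies $(\lambda^0)^Tz=0$. The face of $\mathcal T(y)$ on which $\lambda^0$ vanishes is the ray through $d$. Hence $z$ is a positive multiple of $d$, and $\operatorname{step}(y,z)=y'$. $\square$

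Let $y^0$ be the lexicographic minimum of $\mathcal P$. For a vertex $y\ne y^0$, let $d$ be the lexicographic minimum of the polytope $\{d'\in\mathcal T(y):w(y)^Td'=1\}$. Define the *parent* of $y$ by $\operatorname{par}(y):=\operatorname{step}(y,d)$.

**Proposition 4.2** *The point $\operatorname{par}(y)$ is a vertex adjacent to $y$ and lexicographically smaller than $y$. It can be computed in time $\operatorname{poly}(L)$.*

**Proof.** The polytope contains a positive multiple of $y^0-y$, so $d$ is lexicographically negative. As a vertex of the polytope, $d$ spans an extreme ray of $\mathcal T(y)$. The corresponding edge of $\mathcal P$ is bounded because $d\notin\mathbb R^p_\ge$.

By (1), $\mathcal T(y)$ is the sum of $\mathbb R^p_\ge$ and the image of the cone of nonnegative residual circulations. All linear programmes involved therefore have polynomial size. $\square$

The parents define a spanning tree on the vertices, with root $y^0$. The algorithm traverses this tree and stores only the parity of the current depth. Reporting according to this parity is a standard device (Uno, 2003).

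**Algorithm 1.**

*Initialization.*

(i1) Compute $y^0$. Set $y:=y^0$ and $j:=0$. Report $y$.

*Iteration steps.*

(k1) Search for the least $j'>j$ such that $y':=\operatorname{step}(y,d^{j'}(y))$ is a vertex with parent $y$, and no index below $j'$ gives the same point.

(k2) If $j'$ exists, set $y:=y'$ and $j:=0$. Report $y$ if its depth is even, and go to (k1).

(k3) Otherwise, report $y$ if its depth is odd. If $y=y^0$, stop.

(k4) Let $j$ be the least index with $\operatorname{step}(\operatorname{par}(y),d^j(\operatorname{par}(y)))=y$. Set $y:=\operatorname{par}(y)$ and go to (k1).

*Results.*

(r1) Each reported point $y$ comes with the integral efficient flow $x(y)$.

(r2) By (1) and (2), its component is $\Lambda(y)=\{\lambda\in\Lambda:\lambda^Td^j(y)\ge0\text{ for all }j\}$. This representation may contain redundant inequalities.

**Theorem 4.3** *Algorithm 1 reports every vertex of $\mathcal P$ exactly once. It uses space $\operatorname{poly}(L)$ and has delay*
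$$K^2\operatorname{poly}(L)=(n+m)^{O(p\log n)}\operatorname{poly}(L).$$
*Within the same space, all facets of $\mathcal P$ can be listed in total time $VK^2\operatorname{poly}(L)$.*

**Proof.** By Propositions 4.1 and 4.2, every child of $y$ is accepted in (k1) for exactly one index, and (k4) restores that index. The algorithm is therefore a depth first traversal, and it reports each vertex once.

Steps (k1) and (k4) generate the sequence of directions $O(nK)$ times without storing it. They take time $K^2\operatorname{poly}(L)$. An index has polynomially many bits, so the space is polynomial.

After entering a vertex of odd depth, the algorithm either enters one of even depth or leaves one of odd depth. The same holds after it leaves a vertex of even depth other than the root. Both events produce a report, which proves the delay bound.

The facets through $y$ correspond to the extreme rays of $\mathcal W(y)$. Cells are invariant under positive scaling, so each such ray without the origin is a cell. On reporting $y$, run through the one-dimensional cells in $\mathcal W(y)$. Output those whose optimal face has dimension $p-1$ and lexicographic minimum $y$. This lists every facet once. $\square$

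**Remark 4.4** If the simple cycles of the underlying undirected graph have at most $c\ge2$ arcs, we may take $h=\lceil\log c\rceil$. For fixed $p$, the delay is then polynomial for transportation problems with a fixed number of suppliers.

## 5 Optimality of the Delay

We first construct a parametric shortest path problem whose optimal paths display the digits of the parameter. Fix integers $B\ge2$ and $Z\ge1$, and put $\beta:=1/(4B)$. For $d\in\{0,\dots,B-1\}^\ell$ let

$$\theta(d):=\sum_{j=1}^\ell d_j\beta^j,\qquad I(d):=[\theta(d),\ \theta(d)+\beta^\ell/4].$$

Appending a digit to $d$ gives a subinterval of $I(d)$. All these intervals lie in $[0,1/4]$.

**Lemma 5.1** *Let $\ell\ge0$ and $H:=2^\ell-1$, and let $\Gamma\ge1$ and $|D|\le\Gamma$. There are functions $f_1,\dots,f_H$ of $(z,r,t)$, affine in $t$, and a surjection $\nu:\{1,\dots,H\}\to\{1,\dots,\ell\}$ with the following property. Whenever $t\in I(d)$, $|E|\le\Gamma$ and $0\le z_0\le Z-HB$, the function*

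$$\sum_{i=1}^Hf_i(z_{i-1},r_i,t)+Ez_H,\qquad z_i:=z_{i-1}+r_i,$$

*of $r\in\{0,\dots,B-1\}^H$ has the unique minimizer $r_i=d_{\nu(i)}$. Its minimum is $(E+D\theta(d))z_0$ plus a term independent of $z_0$.*

**Proof.** The case $\ell=0$ is trivial. To pass from $\ell$ to $\ell+1$, put $\alpha:=\beta^{\ell+1}$ and $\mu:=9\Gamma Z/\alpha$. Concatenate

- a left block for $\ell$, with $(D-\mu,2\mu)$ in place of $(D,\Gamma)$;
- the single function $f(z,r,t):=D\alpha zr+\mu(\alpha r^2/2-tr)$, to which $\nu$ assigns $\ell+1$;
- a right block for $\ell$, with $(\mu,2\mu)$ in place of $(D,\Gamma)$.

If $z_0$ is admissible for the concatenation, the starting values of both blocks are admissible.

Write $d=(d',d_{\ell+1})$, and let $z$ and $r$ be the arguments of the middle function. By induction, the minimum over the right block is $(E+\mu\theta(d'))(z+r)$ plus a constant. The terms containing $r$ then sum to $\mu\alpha(r^2/2-\tau r)$, where

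$$\tau=\frac{t-\theta(d')}{\alpha}-\frac{E+D\alpha z}{\mu\alpha}.$$

The first fraction lies in $[d_{\ell+1},d_{\ell+1}+1/4]$, and the second has absolute value at most $2/9$. Thus $|\tau-d_{\ell+1}|<1/2$, and $r=d_{\ell+1}$ is the unique minimizer for every $z$.

The resulting value is $E'z$ plus a constant, where $E':=E+\mu\theta(d')+D\alpha d_{\ell+1}$. Since $|E'|\le2\mu$, induction applies to the left block. It gives the claimed minimizer and the slope $E'+(D-\mu)\theta(d')=E+D\theta(d)$. $\square$

Apply the lemma with $Z:=2^\ell B$, $\Gamma=1$ and $D=E=z_0=0$. The coefficients then have $O(\ell^2\log B)$ bits. Let $G$ be the layered graph with source $(0,0)$ and arcs $(i-1,z)\to(i,z+r)$ of cost $f_i(z,r,t)$. Each layer has at most $Z$ nodes. Join the last layer to a sink.

We make two adjustments. First, add $\delta rB^i$ to $f_i$. Here $\delta>0$ satisfies $\delta B^{H+1}<1/\Delta$, where $\Delta$ is a common denominator of the path costs at $t=0$ and at the endpoints of all $I(d)$. Distinct paths now have distinct cost functions, and the path for $d$ is still the unique optimum on $I(d)$. Second, give the arcs into the sink a common constant cost that makes all path costs negative for $-1\le t\le2$.

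Let $\varphi(t)$ be the shortest path length in $G$. It is concave, and we need a bound on its number of affine pieces. Between two nodes at most $2^j$ layers apart, the shortest path length has at most $(2Z)^j$ pieces. This follows by induction, taking the minimum over a middle layer. Hence $\varphi$ has at most

$$S:=Z(2Z)^\ell\tag{3}$$

pieces.

**Example 5.2** The exponent in Theorem 3.2 has the right order. Let $p\ge3$ and $B=2^\ell$, and put $p-2$ copies of $G$ in series. An arc of copy $i$ with cost $g_0+tg_1$ gets cost $g_1$ in objective $i$ and $g_0$ in objective $p-1$. Give every path cost $1$ in objective $p$. Finally add an arc of cost zero from the source to the sink.

Let each $t_i$ be the midpoint of some $I(d)$. For a suitable $\lambda_p>0$, the weight $(t_1,\dots,t_{p-2},1,\lambda_p)$ has exactly two optimal paths, one of which is the new arc. Hence $\Lambda(0)$ has at least $2^{(p-2)\ell^2}$ facets, while $n+m=O(p\,16^\ell)$.

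**Theorem 5.3** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. For no fixed $p\ge4$ can the vertices of $\mathcal P$ be listed in time*
$$O\big(V^{(1-\varepsilon)\lfloor p/2\rfloor}\,L^{cp\log L}\big)$$
*for all acyclic shortest path problems with $p$ objectives. The same holds for assignment problems. In particular, there is an absolute constant $c>0$ such that delay $O(L^{cp\log L})$ is impossible for every fixed $p\ge4$.*

**Proof.** Let $k:=\lfloor p/2\rfloor$ and $\gamma:=\lceil2/\varepsilon\rceil$. We use $2k$ objectives and append a zero objective if $p$ is odd.

Consider a formula with $N$ variables and $J=O(N^w)$ nonempty clauses of at most $w$ literals. Take the least $\ell$ with $k\gamma\ell^2\ge N$, and put $B:=2^{\gamma\ell}$ and $q:=\gamma\ell^2$. After padding, divide the variables into $k$ blocks of $q$ variables. Then $kq=(1+o(1))N$.

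For each $j\le\ell$ fix a layer $i$ with $\nu(i)=j$. The bits of the increments $r_i$ in these layers assign to every path of $G$ a truth assignment for one block.

*The network.* It has $k+1$ parallel branches from a source to a sink. Let $\eta:=\beta^\ell/8$.

For $i\le k$, branch $i$ consists of two copies of $G$ in series, with costs only in objectives $2i-1$ and $2i$. An arc with cost function $g$ gets the costs $\frac12(g(\eta),g(1+\eta))$ in the first copy and $\frac12(g(-\eta),g(1-\eta))$ in the second. Let $\mathcal P_0$ be the outcome set of these $k$ branches alone.

For $\lambda\in\Lambda$ write $(\lambda_{2i-1},\lambda_{2i})=\sigma_i(1-t_i,t_i)$ with $\sigma_i\ge0$ and $t_i\in[0,1]$. Then

$$\min_{y\in\mathcal P_0}\lambda^Ty=\min_i\sigma_i\psi(t_i),\qquad \psi(t):=\tfrac12\big(\varphi(t-\eta)+\varphi(t+\eta)\big)\le\varphi(t)<0.$$

As $\psi$ has at most $2S$ pieces, $\mathcal P_0$ has at most $2kS$ vertices.

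The last branch has one section for each clause, joined in series. A section consists of $k$ copies of $G$ in series. Copy $i$ encodes block $i$, and its arcs get the costs $(g(0),g(1))/(kJ)$ in objectives $2i-1$ and $2i$. We duplicate the nodes of a section to record whether a literal of its clause has been made true. A path may leave the section only if this has happened.

*The last branch touches the boundary of $\mathcal P_0$ exactly if the formula is satisfiable.* For the vector $y$ of a path in the last branch and any $\lambda\in\Lambda$,

$$\lambda^Ty\ \ge\ \frac1k\sum_i\sigma_i\varphi(t_i)\ \ge\ \frac1k\sum_i\sigma_i\psi(t_i)\ \ge\ \min_i\sigma_i\psi(t_i).\tag{4}$$

Suppose that equality holds throughout. Then the numbers $\sigma_i\psi(t_i)$ are all equal, so all $\sigma_i$ are positive. Hence $\varphi(t_i)=\psi(t_i)$, and by concavity $\varphi$ is affine on $[t_i-\eta,t_i+\eta]$.

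The cost function of any path optimal at $t_i$ must agree with $\varphi$ on this interval. Distinct paths have distinct cost functions, so the optimal path is unique. By equality in the first step of (4), all sections use this path in copy $i$. These $k$ paths encode one assignment that satisfies every clause.

Conversely, let $d^1,\dots,d^k$ encode a satisfying assignment. Take $t_i$ to be the midpoint of $I(d^i)$, and take $\sigma_i$ proportional to $1/|\varphi(t_i)|$. The corresponding path gives equality in (4).

*Reduction to listing.* If the formula is unsatisfiable, the vector $y$ of every path in the last branch lies in $\operatorname{int}\mathcal P_0$. Then $\max\{\rho:y-\rho e\in\mathcal P_0\}$ is the positive optimal value of a linear programme whose size is polynomial in that of the network. So it is at least an explicit number $\rho_0>0$ of polynomial bit length, independent of $y$.

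Append an arc of cost $-\rho_0e$ to the last branch. If the formula is unsatisfiable, then $\mathcal P=\mathcal P_0$. If it is satisfiable, then $\mathcal P$ has a vertex outside $\mathcal P_0$.

Now argue as in Lawler et al. (1980). Run the supposed algorithm for the time it is allowed when $V=2kS$. The formula is satisfiable exactly if the algorithm does not stop within this time or lists a point outside $\mathcal P_0$. Each listed point is checked by one linear programme.

By (3), $\log(2kS)\le(1+1/\gamma+o(1))q$. The input length is polynomial in $k$, $J$, $B$ and $2^\ell$. Hence, for large $N$, we have $\log L\le C\gamma\ell$ with an absolute constant $C$, and so $\log^2L\le C^2\gamma q$. Since $p\le3k$, the logarithm of the total time is at most

$$\big((1-\varepsilon)(1+\varepsilon/2)+3cC^2\gamma+o(1)\big)N.$$

For $c:=\varepsilon/(12C^2\gamma)$ this is at most $(1-\varepsilon/4+o(1))N$ for every fixed $w$. This contradicts SETH.

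*Assignment problems.* Subdivide any parallel arcs. Take a row for every node except the sink, and a column for every node except the source. Give cell $(v,v')$ the cost of the arc $v\to v'$ if it exists, and give cell $(v,v)$ cost zero. Since the network is acyclic, the assignments using only these cells correspond to its source-sink paths.

Give all other cells so large a cost in every objective that any assignment using them is dominated. This preserves $\mathcal P$ and increases $L$ only polynomially.

The statement on the delay follows by taking $\varepsilon=1/2$, since $k\ge2$. $\square$

## 6 The Facets of the Primal Outcome Set

Theorem 4.3 lists the facets in time proportional to $V$. We now show that, under SETH, $V$ cannot be replaced by $F$.

For a circulation problem with arc costs $c_a$, linear programming duality states that the optimal value is $-\min_\pi\Phi(\pi)$, where

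$$\Phi(\pi):=\sum_{a=(v,v')}u_a\max\{0,\ \pi_v-\pi_{v'}-c_a\}.$$

If $\pi$ minimizes $\Phi$, then every optimal circulation has $x_a=u_a$ where $\pi_v-\pi_{v'}>c_a$, and $x_a=0$ where $\pi_v-\pi_{v'}<c_a$.

A *link* from $v$ to $v'$ with offset $\omega$ and capacity $U$ consists of an arc $v\to v'$ of cost $\omega$ and an arc $v'\to v$ of cost $-\omega$, both of capacity $U$. It contributes $U|\pi_v-\pi_{v'}-\omega|$ to $\Phi$.

A *counter* with $q$ digits has a ground node $g$ and nodes $v_j^+,v_j^-$ for $j=1,\dots,q$. Its costs depend on $t\in[0,1]$.

- The node $v_1^\pm$ has a link to $g$ with offset $\pm(t-\frac12)$.
- The node $v_{j+1}^\pm$ has links to $v_j^+$ and to $v_j^-$, both with offset $\mp2^{-j-1}$. It also has a link to $g$ with offset $\pm1$.
- There may be any number $s$ of *sensors*. These are arcs of capacity $1$ and cost $0$ from nodes $v_j^\pm$ to $g$.

The links from $v_j^\pm$ have capacity $U_j:=4^{q-j}(s+1)$. A circulation *displays* $d\in\{0,1\}^q$ if all sensors at $v_j^+$ carry flow $d_j$ and all sensors at $v_j^-$ carry flow $1-d_j$.

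**Lemma 6.1** *The $2^q$ open intervals $(i2^{-q},(i+1)2^{-q})$ in $[0,1]$ correspond bijectively to the vectors $d\in\{0,1\}^q$. On the interval for $d$, the optimal value is affine in $t$ and every optimal circulation displays $d$.*

**Proof.** Let $\pi$ minimize $\Phi$, with $\pi_g=0$. The links from $v=v_j^\pm$ contribute $U_j$ times the sum of the distances from $\pi_v$ to one or three target values. Suppose that $\pi_v$ has distance $\delta>0$ from the median of these values.

Moving $\pi_v$ to the median lowers this contribution by at least $U_j\delta$. It raises the other terms by at most $(2U_{j+1}+s)\delta<U_j\delta$, where $U_{q+1}:=0$. This contradicts optimality, so every potential equals its median.

By induction, $\pi_{v_j^\pm}=\pm z_j(t)$, where

$$z_1(t):=t-\tfrac12,\qquad z_{j+1}(t):=|z_j(t)|-2^{-j-1}.$$

On each dyadic interval of length $2^{1-j}$, the function $z_j$ is affine with slope $\pm1$ and vanishes at the midpoint. Hence the signs of $z_1,\dots,z_q$ are constant on each of the $2^q$ intervals, and each pattern of nonzero signs occurs once.

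All terms of $\Phi(\pi)$ are affine in $t$ on these intervals. The sensor flows follow from complementary slackness. $\square$

**Theorem 6.2** *Assume SETH, and fix $p\ge4$ and $\varepsilon\in(0,1)$. No algorithm lists the facet inequalities of $\mathcal P$ for all problems (P) with $p$ objectives in time $F^{(1-\varepsilon)\lfloor p/2\rfloor}\,2^{L^{o(1)}}$.*

**Proof.** Let $k:=\lfloor p/2\rfloor$. Again we use $2k$ objectives. For odd $p$ we append a zero objective, which adds one facet.

Take a formula with $N$ variables and $1\le J=O(N^w)$ nonempty clauses of at most $w$ literals. After padding, divide the variables into $k$ blocks of $q:=\lceil N/k\rceil$ variables.

Use one counter for each block, with a common ground node. The costs of counter $i$ at $t=0$ and $t=1$ form objectives $2i-1$ and $2i$. For each clause, and each assignment of its $w'\le w$ variables that satisfies it, introduce a group of $w'$ sensors. Place them so that all carry flow exactly if the displayed assignment agrees with this partial assignment.

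The counters share only the ground node, so their circulations are independent. The outcome set is therefore a product $\mathcal P_0=\mathcal P_1\times\dots\times\mathcal P_k$ of planar polyhedra. By Lemma 6.1, each $\mathcal P_i$ has at most $2^q$ vertices. Thus $\mathcal P_0$ has at most $k(2^q+1)$ facets. Every vertex of $\mathcal P_i$ is optimal on an open interval of values of $t$, so it is attained by a circulation that displays an assignment.

Now redirect the sensors of each group to a new node of their own. Join this node to $g$ by an arc of capacity $w'-1$, and to a common new node $o$ by an arc of capacity $1$. Join $o$ to $g$ by an arc of capacity $J-1$. All new arcs have cost zero. Let $\mathcal P$ be the outcome set of the resulting problem.

Contracting the new nodes into $g$ shows that $\mathcal P\subseteq\mathcal P_0$. If circulations of the counters display an assignment, then each satisfied clause has exactly one group in which all sensors carry flow. Such a group must send one unit through $o$, and no other group has to. The circulations therefore extend to the new network exactly if the assignment violates some clause.

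If the formula is unsatisfiable, every vertex of $\mathcal P_0$ is still attained, and $\mathcal P=\mathcal P_0$.

If it is satisfiable, choose a positive weight for which each counter's parameter lies in the interval of a fixed satisfying assignment. By Lemma 6.1, any flow attaining the minimum of this weight over $\mathcal P_0$ displays that assignment, so it does not extend. Hence $\mathcal P\ne\mathcal P_0$, and some facet inequality of $\mathcal P$ is not valid for $\mathcal P_0$.

For fixed $w$, the length $L$ is polynomial in $N$. So the factor $2^{L^{o(1)}}$ is at most $2^{\sqrt N}$ for large $N$. Run the supposed algorithm for $(k(2^q+1)+1)^{(1-\varepsilon)k}\,2^{\sqrt N}$ steps. The formula is satisfiable exactly if the algorithm does not stop or lists an inequality that is invalid for $\mathcal P_0$.

Validity is checked by linear programming, so the total time is $2^{(1-\varepsilon+o(1))N}$ for every fixed $w$. This contradicts SETH. $\square$

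In particular, under SETH the facets of $\mathcal P$ cannot be listed with quasi-polynomial delay for four objectives. By Theorem 4.3, the upper facets of $\mathcal D$ can be listed with such a delay for every fixed number of objectives.

## References

Avis, D. and Fukuda, K. (1996). Reverse search for enumeration. *Discrete Applied Mathematics*, **65**, 21–46.

Bachtler, O., Fritz, F., and Ruzika, S. (2026). An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615.

Benson, H. (1998). An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. *Journal of Global Optimization*, **13**, 1–24.

Bökler, F. (2018). *Output-sensitive Complexity of Multiobjective Combinatorial Optimization with an Application to the Multiobjective Shortest Path Problem*. PhD thesis, TU Dortmund.

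Bökler, F., Ehrgott, M., Morris, C., and Mutzel, P. (2017). Output-sensitive complexity of multiobjective combinatorial optimization. *Journal of Multi-Criteria Decision Analysis*, **24**, 25–36.

Bökler, F. and Mutzel, P. (2015). Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In *Algorithms – ESA 2015*, pages 288–299. Springer.

Carstensen, P. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.

Csirmaz, L. (2021). Inner approximation algorithm for solving linear multiobjective optimization problems. *Optimization*, **70**, 1487–1511.

Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, **15**(1).

Ehrgott, M., Löhne, A., and Shao, L. (2007). A dual variant of Benson's outer approximation algorithm. Preprint. Journal version in *Journal of Global Optimization*, **52** (2012), 757–778.

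Fukuda, K. (2004). From the zonotope construction to the Minkowski addition of convex polytopes. *Journal of Symbolic Computation*, **38**, 1261–1272.

Gajjar, K. and Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. In *Proceedings of FOCS 2019*.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.

Heyde, F. and Löhne, A. (2008). Geometric duality in multiple objective linear programming. *SIAM Journal on Optimization*, **19**, 836–845.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, **62**, 367–375.

Lawler, E., Lenstra, J., and Rinnooy Kan, A. (1980). Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, **9**, 558–565.

Mulmuley, K. (1999). Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, **28**, 1460–1509.

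Mulmuley, K. and Shah, P. (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, **63**, 253–267.

Rockafellar, R. (1970). *Convex Analysis*. Princeton University Press.

Ruhe, G. (1988). Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. *Zeitschrift für Operations Research*, **32**, 9–27.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Uno, T. (2003). Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics, Tokyo.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, **5**, 255–266.
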